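# Cancelling Latent-Variable Bias via Signed Minipatch Ensembles: Sharp Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minipatch ensembles learn a large Gaussian graphical model from many small random subsets of its nodes. The precision matrix of a subset is a Schur complement of the true one, and existing theory assumes that the resulting bias is negligible. We ask whether the ensemble can cancel this bias instead. It can, for every model with condition number at most $\kappa$, and we determine the cost. i) A universal signed combination of the precision matrices of patches with at most $m$ nodes recovers the full precision matrix with operator norm error $r^m$, up to powers of $m$, in every dimension. Here $r<1$ is an explicit elliptic modulus, and no weights do better. ii) If patches hold a fixed fraction of the nodes and are estimated to accuracy $\eta$, the best accuracy of any edge-by-edge aggregation rule is $\eta^\alpha$ up to logarithms, with $\alpha$ explicit. Both results follow from a description of how an edge weight can vary with the sampling fraction. The possible curves are, essentially, the analytic functions on an ellipse with foci $0$ and $1$.

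**Index Terms**—Gaussian graphical models, minipatch ensemble learning, latent variables, random principal submatrices, analytic continuation.

## I. Introduction

Gaussian graphical models describe conditional dependence in systems that are often too large to analyze in one piece. The MPGraph estimator of Yao, Wang and Allen [1] therefore fits graphs to small random blocks of the data, called minipatches, and lets them vote on each edge. Nodes left out of a patch act as latent variables, which can create false edges and conceal true ones.

Formally, let $X\sim\mathcal N(0,\Sigma)$ have $M$ coordinates and precision matrix $\Theta=\Sigma^{-1}$. For $F\subseteq[M]$, let $\Theta^F$ be the inverse of the principal submatrix $\Sigma_F$, padded with zeros to size $M\times M$. A consistent precision estimator fitted to the patch $F$ converges to $\Theta^F$.

Assumption 5 of [1] requires the off-diagonal entries of $\Sigma_F-(\Theta_F)^{-1}$ to be as small as the sampling error. This is restrictive. In the chain graph simulated there, a patch containing nodes 1 and 3 but not 2 has discrepancy $\Sigma_{13}\ge0.6^2/1.25^3$ at every sample size. This suggests a different question: *can an ensemble of biased minipatches be nearly unbiased, and how large must the patches then be?*

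### A. Related Works

Methods for unobserved nodes usually assume that their effect has low rank [2] or is small [3]. For a known chordal graph, $\Theta$ is a signed sum of the $\Theta^F$ over cliques and separators [4]. Cluster expansions [5] use inclusion–exclusion without knowing the graph. We show that the plain expansion converges uniformly only when $\kappa<2$.

The closest results concern averages of sketched inverses. Sampling $F$ with probability proportional to $\det(\Sigma_F/\lambda)$ gives $\mathbb E\Theta^F=(\Sigma+\lambda I)^{-1}$ [6]. That distribution depends on $\Sigma$, and small bias requires nearly all the nodes. A similar ridge formula holds asymptotically for i.i.d. sketches [7]. Corrections for inversion bias [8] use sketches larger than the dimension. Free decompression [9] extrapolates spectra from submatrices under a freeness assumption. We know of no earlier dimension-free recovery of $\Theta$ from uniform averages of small inverses, and no matching lower bound.

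Several of our tools have precedents. Duerinckx and Gloria [10] proved analyticity in a Bernoulli parameter for homogenized coefficients. Resumming a Taylor series after a change of variable is classical and underlies Barvinok's interpolation method [11]. Duality and complex analysis give optimal weights in population recovery [12], and harmonic measure governs noisy analytic continuation [13]. Kong and Valiant [14] use polynomial approximation of the inverse in regression. The main new step here is to identify the exact domain of analyticity and show that graphical models realize essentially every analytic function on it.

**Contributions:** We construct signed ensembles whose patch size does not depend on $M$ and prove that their geometric rate is optimal (Theorem 1). We find the exact accuracy exponent for all edge-by-edge rules, including nonlinear ones such as voting (Theorem 2). We characterize the curves that minipatch edge weights can follow (Theorem 3). We assume neither sparsity nor weak latent effects.

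## II. Signed Minipatch Graph Learning

### A. Review: Minipatch Averages

We keep only the eigenvalue conditions of [1]. Fix $\kappa>1$ and put
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad t=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad z_0=\frac1\rho=\frac{t+t^{-1}}2 .$$

**Assumption 1.** After rescaling, $\Sigma$ lies in the set $\mathcal S_M$ of real symmetric $M\times M$ matrices with spectrum in $[1-\rho,1+\rho]$.

For matrices, $\|\cdot\|$ is the operator norm. Positive constants $c,C$ depend only on $\kappa$, and on the sampling fraction $p_0$ where it appears.

Keeping each node independently with probability $p$ gives the average
$$G(p)=\sum_{F}p^{|F|}(1-p)^{M-|F|}\Theta^F=\sum_{k\ge1}D_kp^k,$$
where
$$D_k=\sum_{|F|\le k}(-1)^{k-|F|}\binom{M-|F|}{k-|F|}\Theta^F. \tag{1}$$
Patches with at most $m$ nodes thus determine $m$ Taylor coefficients of $G$ at $0$. The target is $G(1)=\Theta$.

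### B. Signed Minipatch Algorithms

Define the ellipses
$$\mathcal E(z)=\{p\in\mathbb C:|p|+|1-p|<z\},\qquad \mathcal E=\mathcal E(z_0).$$
Let $r\in(0,1)$ be the elliptic modulus with nome $t^2$:
$$r=4t\prod_{j\ge1}\left(\frac{1+t^{4j}}{1+t^{4j-2}}\right)^4. \tag{2}$$
Write $\mathsf K$ for the complete elliptic integral. Schwarz's formula for the ellipse [15], applied in the variable $\sqrt p$, shows that
$$\varphi(p)=r\,\mathrm{sn}^2\!\Big(\tfrac{2\mathsf K(r)}\pi\arcsin\sqrt p\,;\,r\Big)$$
maps $\mathcal E$ conformally onto the unit disk, with $\varphi(0)=0$ and $\varphi(1)=r$. Let $\psi=\varphi^{-1}$.

> **Algorithm 1 (tiny patches).**
> 1. Compute $D_1,\dots,D_m$ from (1).
> 2. Set $a_k=\sum_{j=k}^m r^j\,[\zeta^j]\psi(\zeta)^k$, where $[\zeta^j]$ extracts a Taylor coefficient.
> 3. Output $\widehat\Theta=\sum_{k\le m}a_kD_k$.

The second algorithm uses patches with at most $p_0M$ nodes, for a fixed $p_0\in(0,1)$. It takes a signed measure $\nu$ on $[0,p_0]$ with total variation $W$, supplied by Lemma 4.

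> **Algorithm 2 (proportional patches).**
> 1. For $k=1,\dots,K$ independently, draw $p_k\sim|\nu|/W$ and let $\sigma_k$ be the sign of $\nu$ at $p_k$.
> 2. Draw a uniform set $F_k$ of $\lfloor p_kM\rfloor$ nodes and compute an estimate $\widetilde\Theta^{(k)}$ of $\Theta^{F_k}$.
> 3. Output $\widehat\Theta=\frac WK\sum_k\sigma_k\widetilde\Theta^{(k)}$.

### C. Theoretical Analysis

All proofs are in the Supplementary Materials.

**Theorem 1.** *For all $M\ge m\ge2$ and $\Sigma\in\mathcal S_M$, Algorithm 1 satisfies*
$$\|\widehat\Theta-\Theta\|\le C\,m\,r^m .$$
*Conversely, let $M\ge M_0(m,\kappa)$. For any real weights $(w_F)$, some $\Sigma\in\mathcal S_M$ has*
$$\Big|\Theta_{12}-\sum_{|F|\le m}w_F\Theta^F_{12}\Big|\ge c\,m^{-6}r^m .$$

The smallest patch size that achieves bias $\varepsilon$ in every dimension is therefore
$$\frac{\log(1/\varepsilon)}{\log(1/r)}+O_\kappa\big(\log\log(1/\varepsilon)\big).$$
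Jacobi's transformation of (2) gives $1/\log(1/r)\sim\frac18e^{\pi^2\sqrt\kappa/4}$ as $\kappa\to\infty$. The next result explains the roles of the signs, the conformal map and the base learner.

**Proposition 1.**

*(a) With nonnegative weights on patches of at most $m$ nodes, the worst-case operator norm error is at least $c(1-m/M)$.*

*(b) The inclusion–exclusion sums $\sum_{k\le m}D_k$ converge to $\Theta$ in operator norm, uniformly in $M$ and $\Sigma$, if and only if $\kappa<2$.*

*(c) Among ensembles $\sum_{|F|\le m}h_F(\Sigma_F)$ with arbitrary matrix-valued functions $h_F$, the optimal worst-case operator norm error lies between $ct^m$ and $Ct^m$ whenever $M>m$.*

Since $1/\log(1/t)\sim\sqrt\kappa/2$, inverting each patch costs exponentially more in $\sqrt\kappa$ than using the best base learner.

We now allow noisy base learners and nonlinear aggregation. An *edgewise rule* chooses patch sizes at most $p_0M$ without seeing the model and draws uniform patches $F_k$ of those sizes. It then judges the pair $(1,2)$ from the sets $F_k$, the numbers $\widetilde\Theta^{(k)}_{12}$ and its own randomness. Algorithm 2 and the vote in MPGraph both have this form.

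Let $\omega$ be harmonic on $\mathcal E\setminus[0,p_0]$, with boundary values $1$ on $[0,p_0]$ and $0$ on $\partial\mathcal E$. Put $\alpha=\omega(1)\in(0,1)$. With $r_0=\varphi(p_0)$, the Schwarz–Christoffel formula for a slit disk gives
$$\alpha=\frac{J(r)}{J(r_0)},\qquad J(a)=\int_a^1\frac{dy}{\sqrt{y(y-r_0)(1-r_0y)}}. \tag{3}$$

**Theorem 2.** *Let $0<\eta\le\eta_0(\kappa,p_0)$.*

*(a) Let $\Sigma\in\mathcal S_M$ and $\min(K,M)\ge\eta^{-2}\log M$. Outside an event of probability $1/M$, if all base learners have entrywise error at most $\eta$, then Algorithm 2 satisfies*
$$\max_{i,j}|\widehat\Theta_{ij}-\Theta_{ij}|\le C\eta^\alpha\log(1/\eta).$$

*(b) There is $b>0$ such that, for all large $M$, some $\Sigma\in\mathcal S_M$ has*
$$\Theta_{12}\ge c\,\eta^\alpha\log^{-6}(1/\eta),$$
*while a uniform patch of any size at most $p_0M$ has $|\Theta^F_{12}|\le\eta$ with probability at least $1-e^{-bM}$.*

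To interpret (b), take the base learner that hard-thresholds $\Theta^F$ at $\eta$. Its error is at most $\eta$. With probability at least $1-Ke^{-bM}$, it reports zero for the pair $(1,2)$ on every patch, exactly as it would for the empty graph. Hence no edgewise rule with subexponentially many patches can improve on the exponent $\alpha$.

Both lower bounds come from one structural result. Call a continuous $g:[0,1]\to\mathbb R$ a *profile* if the following holds. For every $\varepsilon>0$ there is $b>0$ such that, for all large $M$, some $\Sigma\in\mathcal S_M$ satisfies
$$\mathbb P\big(|\Theta^F_{12}-g(k/M)|>\varepsilon\big)\le e^{-bM}\qquad(2\le k\le M), \tag{4}$$
where $F$ is uniform among the $k$-sets containing $1$ and $2$. The case $k=M$ says that $|\Theta_{12}-g(1)|\le\varepsilon$.

**Theorem 3.** *Every profile extends analytically to $\mathcal E$. Conversely, let $0<s\le1$, and let $f$ be analytic on $\mathcal E(z_0+2s)$, real on the real axis, and bounded by $1$ in modulus. Then $cs^6f$ is a profile.*

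In particular, every real polynomial is a profile after scaling. As the sampling fraction grows, an apparent edge can vanish, return and change sign any finite number of times.

### D. Practical Considerations

For $n\ge|F|+2$ observations indexed by $I$, the inverse Wishart formula [16] shows that
$$(n-|F|-1)(\mathbf X_{I,F}^\top\mathbf X_{I,F})^{-1}$$
is unbiased for $\Sigma_F^{-1}$. Algorithm 1 therefore has bias at most $Cmr^m$ using data blocks of size at most $(m+2)\times m$. It visits every small patch and has large weights, so this guarantee concerns bias only.

Algorithm 2 has weights bounded independently of $M$ and needs $O(\log M)$ patches at fixed accuracy. Thresholding its output at the bound in Theorem 2(a) selects no false edge. It also retains every edge stronger than twice that bound.

## III. Numerical Values

The table evaluates (2) and the asymptotic number of extra nodes per patch needed for each decimal digit of accuracy.

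| $\kappa$ | $r$ | Inverting each patch | Best base learner |
|---|---|---|---|
| 2 | 0.613 | 4.7 | 1.3 |
| 4 | 0.914 | 26 | 2.1 |
| 9 | 0.9935 | 356 | 3.3 |
| 49 | $1-2.8\times10^{-7}$ | $8.1\times10^6$ | 8.0 |

At $p_0=0.1$, the largest fraction recommended in [1], formula (3) gives $\alpha\approx0.13$ for $\kappa=2$ and $\alpha\approx0.036$ for $\kappa=4$.

## IV. Discussion

Latent-variable bias can be cancelled with patches whose size is independent of the dimension. The worst-case cost grows quickly with $\kappa$, and Theorems 1 and 2 show that better weights or votes cannot avoid it. Proposition 1(c) suggests changing the base learner instead.

Our bounds determine $r$ and $\alpha$ exactly, but not the polynomial and logarithmic factors, and we do not quantify $M_0$. The hard models have nodes of high degree and many weak edges. Finding the domain that replaces $\mathcal E$ for graphs of fixed maximum degree remains open here.

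---

# Supplementary Materials

## A. Theoretical Analysis

We first bound $G$ on the ellipse. We then represent analytic functions as mixtures of explicit random matrix averages and turn these mixtures into graphical models. Throughout, $x=2p-1$, and $T_j$ and $P_j$ are the Chebyshev and Legendre polynomials.

**Lemma 1.** *For all $M$, $\Sigma\in\mathcal S_M$ and $p\in\mathcal E$,*
$$\|G(p)\|\le C/\operatorname{dist}(p,\partial\mathcal E).$$
*In particular, $G$ is $C$-Lipschitz on $[0,1]$.*

**Proof of Lemma 1:** Write $\Sigma=I-\rho Y$ with $\|Y\|\le1$. On $[-1,1]$,
$$\frac1{1-\rho y}=\frac1{\sqrt{1-\rho^2}}\Big(1+2\sum_{j\ge1}t^jT_j(y)\Big). \tag{5}$$
Let $Q$ be the coordinate projection onto a Bernoulli($p$) patch, and put $E_j(p)=\mathbb E[Q\,T_j(QYQ)\,Q]$. For $p\in[0,1]$,
$$G(p)=\frac1{\sqrt{1-\rho^2}}\Big(E_0(p)+2\sum_{j\ge1}t^jE_j(p)\Big). \tag{6}$$
The matrix $Q\,T_j(QYQ)\,Q$ is a combination of products $QYQ\cdots YQ$ with at most $j+1$ factors $Q$. So $E_j$ is a polynomial of degree at most $j+1$. Also $\|E_j\|\le1$ on $[0,1]$.

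Any $p\in\mathcal E$ can be written as $\frac12+\frac14(w+w^{-1})$ with $1\le|w|<1/t$. Bernstein's growth inequality, applied to $u^*E_jv$ for unit vectors $u,v$, gives $\|E_j(p)\|\le|w|^{j+1}$. Thus (6) converges locally uniformly on $\mathcal E$, and it equals $G$ there by the identity theorem. Its norm is at most $C/(1-t|w|)$, while $\operatorname{dist}(p,\partial\mathcal E)\le(1/t-|w|)/2$. Cauchy's estimate gives the Lipschitz bound. ∎

We use Wachter's law [17] in its Cauchy transform form [18, §3.6]. Let $\Pi$ be a uniformly random orthogonal projection of $\mathbb R^d$ with $\operatorname{rank}\Pi/d\to q$, and let $|S|/d\to p$. For $\zeta>1$,
$$\frac1d\,\mathbb E\operatorname{tr}(\zeta I-\Pi_S)^{-1}\to\frac p\zeta+\frac{\zeta-p-q-\sqrt{\zeta^2-2(p+q-2pq)\zeta+(p-q)^2}}{2\zeta(1-\zeta)}.$$

Fix $z\in[z_0,z_0+1]$. For $y\in[-1,1]$, a *block of type $y$* is the matrix
$$A=(1+1/z)I-(2/z)\Pi\in\mathcal S_d,\qquad \operatorname{rank}\Pi=\lfloor(1-y)d/2\rfloor .$$
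Let $A^S$ be the padded inverse of $A_S$, where $S$ is an independent Bernoulli($p$) set. Permutation invariance and the substitution $\zeta=(z+1)/2$ give
$$\mathbb E A^S_{11}\ \to\ \tau_y(p):=\frac{z\,(xz-y+R(x,y))}{2(z^2-1)}\qquad(d\to\infty), \tag{7}$$
where
$$R(x,y)=\sqrt{(z-xy)^2-(1-x^2)(1-y^2)}.$$
The function $R$ is positive and smooth on $[-1,1]^2$, and $R_0=R-(z-xy)$ vanishes on the boundary of this square. The remaining part of $\tau_y$ is affine in $y$, so
$$\frac{zR_0(x,y)}{2(z^2-1)}=\tau_y-\frac{1+y}2\tau_1-\frac{1-y}2\tau_{-1},\qquad \tau_{\pm1}(p)=\frac{zp}{z\pm1}. \tag{8}$$

The kernel $R_0$ can be diagonalized. The following identity is a relative of the classical Heine–Neumann expansions, and we prove it directly.

**Lemma 2.** *Let $\phi_j(x)=(1-x^2)P_j'(x)$ and $t_z=z-\sqrt{z^2-1}$. For $j\ge1$,*
$$\int_{-1}^1R_0(x,y)P_j'(y)\,dy=-\lambda_j\phi_j(x),$$
*where*
$$\lambda_j=\frac1j\int_{-1}^1\Big(\frac{1-y^2}{2(z-y)}\Big)^jdy\ \ge\ c\,j^{-3/2}t_z^j .$$

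**Proof of Lemma 2:** Differentiation gives
$$(1-x^2)\partial_x^2R_0=\frac{(z^2-1)(1-x^2)(1-y^2)}{R^3}=(1-y^2)\partial_y^2R_0 .$$
Legendre's equation reads $\phi_j'=-j(j+1)P_j$. Put $L(x)=\int R_0P_j'\,dy$. Both $\phi_j$ and $R_0$ vanish at $y=\pm1$, so two integrations by parts yield
$$(1-x^2)L''=\int\phi_j\,\partial_y^2R_0\,dy=\int\phi_j''R_0\,dy=-j(j+1)L .$$
The function $\phi_j$ solves the same equation. Their Wronskian is constant and vanishes at $x=1$. Hence $L=-\lambda_j\phi_j$ for some number $\lambda_j$.

To find it, differentiate at $x=1$, where $\partial_xR_0=(1-y^2)/(z-y)$. Rodrigues' formula then gives
$$\lambda_j=\frac1{j(j+1)}\int\frac{\phi_j(y)}{z-y}\,dy=-\frac1{2^jj!}\int\frac{\partial_y^{j-1}(y^2-1)^j}{z-y}\,dy .$$
Integrating by parts $j-1$ times gives the stated expression.

Finally, $(1-y^2)/(2(z-y))$ attains its maximum $t_z$ at the interior point $y=t_z$. Its $j$th power is therefore at least $ct_z^j$ on an interval of length $cj^{-1/2}$. The constants are uniform over $z\in[z_0,z_0+1]$. ∎

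Let $\mu_0=\frac14(dy+\delta_1+\delta_{-1})$, a probability measure on $[-1,1]$.

**Lemma 3.** *Let $0<s\le1$. Let $f$ be analytic on $\mathcal E(z+s)$ and real on the real axis, with $|f|\le1$ and $f(0)=0$. Then*
$$f(p)=\int\tau_y(p)\,\xi(y)\,d\mu_0(y)\qquad(0\le p\le1)$$
*for a real function $\xi$ with $|\xi|\le Cs^{-5}$.*

**Proof of Lemma 3:** View $f$ as a function of $x$. By Bernstein's theorem, its Chebyshev coefficients satisfy
$$|f_i|\le2t_{z+s}^i\le2t_z^ie^{-cis}.$$
Expand $df/dx=\sum_{j\ge0}b_jP_j$. We have $|P_j|\le1$ and $\int|T_i'|=2i$, and $T_i'$ is orthogonal to $P_j$ for $i\le j$. Thus
$$|b_j|\le(j+\tfrac12)\sum_{i>j}2i|f_i|\le C(j+1)^2t_z^je^{-cjs}.$$
Integrating from $x=-1$ and applying Lemma 2,
$$f=2b_0p-\sum_{j\ge1}\frac{b_j\phi_j}{j(j+1)}=2b_0p+\int R_0(x,y)\,\xi_0(y)\,dy,$$
where
$$\xi_0=\sum_{j\ge1}\frac{b_jP_j'}{j(j+1)\lambda_j}.$$
Since $|P_j'|\le j(j+1)/2$, this series converges uniformly and
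$$|\xi_0|\le C\sum_jj^{7/2}e^{-cjs}\le Cs^{-5}.$$
Now (8) expresses both $p$ and $R_0$ through the $\tau_y$, which proves the claim. ∎

**Proof of Theorem 3:** Let $g$ be a profile. In (4), let $\varepsilon\to0$ with $M$ growing sufficiently fast. Along the resulting sequence of models,
$$G_{12}(p)=p^2\,\mathbb E[\Theta^F_{12}\mid1,2\in F]\to p^2g(p)\qquad(0<p\le1). \tag{9}$$
By Lemma 1 and Vitali's theorem, the polynomials $G_{12}$ converge locally uniformly on $\mathcal E$. Each is divisible by $p^2$, so $g$ extends analytically to $\mathcal E$. We prove the converse in three steps.

*Step 1: two positive mixtures.* Put $z=z_0+s$, $\gamma=c_1s$ and $g=c_2s^6f$. We choose $c_1$ small, and then $c_2$ small in terms of $c_1$.

Let $H_-=\gamma\int\tau_y\,d\mu_0$. By (8) and Lemma 2 with $j=1$, this is a quadratic polynomial in $p$ with coefficients $O(\gamma)$. So $|H_-|\le1/4$ on $\mathcal E(z+s)$. Define $H_+$ by
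$$\frac12\Big(\frac1{1-H_+}-\frac1{1-H_-}\Big)=g. \tag{10}$$
Then
$$H_+-H_-=\frac{2g(1-H_-)^2}{1+2g(1-H_-)}$$
is analytic on $\mathcal E(z+s)$, with modulus at most $Cc_2s^6$. Lemma 3 represents $H_+-H_--H_+(0)$ by a density bounded by $Cc_2s\le\gamma/2$. Adding the constant density $\gamma$ of $H_-$ makes it positive. Consequently
$$H_\pm(p)=H_\pm(0)+\gamma_\pm\int\tau_y(p)\,d\mu_\pm(y), \tag{11}$$
where $\mu_\pm$ are probability measures, $0<\gamma_\pm\le2\gamma$, and $|H_\pm(0)|\le\gamma$.

*Step 2: the model.* Fix a block size $d$ and let $\ell=\lfloor(M-2)/(2d)\rfloor$. Among nodes $3,\dots,M$, form two groups, labelled $+$ and $-$, of $\ell$ blocks each. Leftover nodes are isolated and have variance one.

Draw the blocks $A_{\pm,i}$ independently, with types sampled from $\mu_\pm$. Let $\mathbf A_\pm=\bigoplus_iA_{\pm,i}$. Let $v_\pm$ equal $\sqrt{\gamma_\pm/\ell}$ at the first node of each block in its group, and zero elsewhere.

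Put $e_\pm=(e_1\pm e_2)/\sqrt2$. On the span of $e_\pm$ and group $\pm$, define $\Sigma$ to be
$$\begin{pmatrix}1-H_\pm(0)&v_\pm^\top\\ v_\pm&\mathbf A_\pm\end{pmatrix},$$
with no coupling between the two signs. Then
$$\|\Sigma-I\|\le\left\|\begin{pmatrix}\gamma&\sqrt{2\gamma}\\ \sqrt{2\gamma}&1/z\end{pmatrix}\right\|.$$
The right side is at most $\rho$ when $2\gamma\le(\rho-\gamma)(\rho-1/z)$. This holds for small $c_1$, because $\rho-1/z\ge cs$. Hence $\Sigma\in\mathcal S_M$.

If $1,2\in F$, then $\Sigma_F$ splits in the same way. Taking Schur complements gives
$$\Theta^F_{12}=\frac12\Big(\frac1{1-H^F_+}-\frac1{1-H^F_-}\Big),\qquad H^F_\pm=H_\pm(0)+\frac{\gamma_\pm}\ell\sum_{i=1}^\ell(A_{\pm,i}^{F})_{11}. \tag{12}$$
Here each block is restricted to its nodes in $F$. For small $c_1$, both $|H_\pm^F|$ and $|H_\pm|$ are at most $1/2$.

*Step 3: concentration.* Fix $\varepsilon'>0$. By dominated convergence, (7) remains valid after integration against $\mu_\pm$. The Lipschitz bound in Lemma 1 makes this convergence uniform in $p\in[0,1]$. Choose $d$ so that the error is below $\varepsilon'$.

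By the strong law of large numbers, we can fix two infinite sequences of blocks such that $\ell^{-1}\sum_{i\le\ell}(A_{\pm,i}^S)_{11}$ converges to its expectation for each of the $2^d$ sets $S$.

Now let $F$ be as in (4). Its intersection with each block has the same law. As $M\to\infty$, the distance from this law to that of a Bernoulli($k/M$) set tends to zero, uniformly in $k$. By (11), for large $M$,
$$|\mathbb EH^F_\pm-H_\pm(k/M)|\le2\varepsilon'\qquad(2\le k\le M).$$
Exchanging one node of $F$ for another changes $H_\pm^F$ by at most $Cd/M$. Azuma's inequality for sampling without replacement gives
$$\mathbb P\big(|H^F_\pm-\mathbb EH^F_\pm|>\varepsilon'\big)\le2\exp(-c\varepsilon'^2M/d^2).$$
The map $h\mapsto1/(1-h)$ is $4$-Lipschitz on $[-\frac12,\frac12]$. Comparing (10) with (12), and taking $\varepsilon'=\varepsilon/12$, proves (4). ∎

**Proof of Theorem 1:** The ellipse has an analytic boundary, so $\varphi$ extends analytically across it. In particular, $1-|\varphi(p)|\le C\operatorname{dist}(p,\partial\mathcal E)$, and Lemma 1 gives
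$$\|G(\psi(\zeta))\|\le C/(1-|\zeta|).$$
Write $G(\psi(\zeta))=\sum_{j\ge1}B_j\zeta^j$. Cauchy's estimate on $|\zeta|=j/(j+1)$ yields $\|B_j\|\le Cj$. Algorithm 1 outputs $\sum_{j\le m}B_jr^j$, whereas $\Theta=\sum_jB_jr^j$. Summing the tail proves the upper bound.

For the lower bound, take $s=s_0/m$ with $s_0$ a small constant. Then $|\varphi^m|\le(1+Cs)^m\le C$ on $\mathcal E(z_0+2s)$. By Theorem 3, $g=cm^{-6}\varphi^m$ is a profile. Put
$$\theta=g(1)=cm^{-6}r^m,\qquad \mathbf d(\Sigma)=\big((D_k)_{12}\big)_{k\le m}\in\mathbb R^m.$$
The convergence in (9) is locally uniform, so it carries over to Taylor coefficients. We obtain a sequence of models with
$$\mathbf d(\Sigma)\to0,\qquad\Theta_{12}\to\theta. \tag{13}$$

Suppose that, for infinitely many $M$, some weights have error at most $\theta/2$ throughout $\mathcal S_M$. Only patches containing $1$ and $2$ contribute. Averaging over permutations of the other nodes makes their weights depend only on $|F|$, without increasing the worst-case error. Since (1) is triangular, the estimator then equals $\langle a^{(M)},\mathbf d(\Sigma)\rangle$ for some $a^{(M)}\in\mathbb R^m$.

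Appending isolated nodes changes neither $\mathbf d(\Sigma)$ nor $\Theta_{12}$. Thus $a^{(M)}$ obeys the same error bound in all smaller dimensions.

Let $V$ be the span of all the vectors $\mathbf d(\Sigma)$, over all dimensions. We may project $a^{(M)}$ onto $V$. Finitely many models span $V$, and the estimator is bounded on each of them, so the vectors $a^{(M)}$ are bounded. Any limit point $a$ satisfies
$$|\Theta_{12}-\langle a,\mathbf d(\Sigma)\rangle|\le\theta/2$$
in every dimension. This contradicts (13). ∎

Next we construct the weights for Algorithm 2.

**Lemma 4.** *For small $\eta$, there is a real signed measure $\nu$ on $[0,p_0]$, depending only on $\kappa,p_0,\eta$, with total variation $W\le e\eta^{\alpha-1}$, such that*
$$\Big\|\Theta-\int G\,d\nu\Big\|\le C\eta^\alpha\log(1/\eta)$$
*for all $M$ and $\Sigma\in\mathcal S_M$.*

**Proof of Lemma 4:** Let $s=1/\log(1/\eta)<\alpha$ and $\Gamma=\{\omega=s\}$. For a real polynomial $f$, put
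$$\|f\|_*=\max\Big\{\eta^{-1}\max_{[0,p_0]}|f|,\ \max_\Gamma|f|\Big\}.$$
If $\|f\|_*\le1$, then $\log|f|\le1+\omega\log\eta$ on both $[0,p_0]$ and $\Gamma$. The maximum principle gives $|f(1)|\le e\eta^\alpha$.

By Hahn–Banach, evaluation at $1$ extends with the same bound to the real space $C([0,p_0];\mathbb R)\oplus C(\Gamma;\mathbb C)$, normed in the same way. The first component of the extension is a measure $\nu$ with $W\le e\eta^{\alpha-1}$. The second component gives
$$\Big|f(1)-\int f\,d\nu\Big|\le e\eta^\alpha\max_\Gamma|f|.$$
Since $\omega$ is Lipschitz near $\partial\mathcal E$, the curve $\Gamma$ lies at distance at least $cs$ from it. Apply the last inequality to $f=v^\top Gv$ for real unit vectors $v$, and use Lemma 1. ∎

**Proof of Theorem 2:** (a) The formula
$$v^\top\Theta^Fv=\max_{\operatorname{supp}u\subseteq F}\big(2u^\top v-u^\top\Sigma u\big)$$
shows that $\Theta^F$ increases with $F$ in the semidefinite order. Hence its average $\bar\Theta_k$ over $k$-sets increases with $k$.

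Put $h=\sqrt{\log M/M}\le\eta$. Hoeffding's inequality for the size of a Bernoulli patch gives
$$G\big(\max(p-2h,0)\big)-CM^{-2}I\ \preceq\ \bar\Theta_{\lfloor pM\rfloor}\ \preceq\ G\big(\min(p+2h,1)\big)+CM^{-2}I .$$
By Lemma 1, $\|\bar\Theta_{\lfloor pM\rfloor}-G(p)\|\le C\eta$. With exact base learners, the mean of $\widehat\Theta$ is therefore within $CW\eta$ of $\int G\,d\nu$.

The entries of $\Theta^F$ are bounded by $1/(1-\rho)$. By Hoeffding's inequality and a union bound, the entrywise sampling error is at most $CW\sqrt{\log M/K}\le CW\eta$, with probability at least $1-1/M$. Errors in the base learners add at most $W\eta$. Lemma 4 completes the proof.

(b) We use a Chebyshev-type function for the slit ellipse, as in Zolotarev's classical problem. Let $\Phi$ map $\mathcal E\setminus[0,p_0]$ conformally onto an annulus $1<|w|<\Lambda$. Normalize it so that the slit goes to the inner circle and $\Phi(1)>0$. Then $|\Phi|=\Lambda^{1-\omega}$, and uniqueness gives $\Phi(\bar p)=\overline{\Phi(p)}$.

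The values of $\Phi$ on the two sides of the slit are therefore reciprocal. It follows that
$$f_j=\frac{\Phi^j+\Phi^{-j}}{2\Lambda^j}$$
is continuous across the slit, and hence analytic on $\mathcal E$. It satisfies
$$|f_j|\le\Lambda^{-j}\ \text{ on }[0,p_0],\qquad f_j(1)\ge\tfrac12\Lambda^{-j\alpha}.$$
Since $\Phi$ extends across $\partial\mathcal E$, we also have $|f_j|\le C$ on $\mathcal E(z_0+2s_0/j)$, for a small constant $s_0$.

Take $j=\lceil\log(1/\eta)/\log\Lambda\rceil$. By Theorem 3, $g=cj^{-6}f_j$ is a profile with
$$|g|\le\eta/2\ \text{ on }[0,p_0],\qquad g(1)\ge c\eta^\alpha\log^{-6}(1/\eta).$$
Apply (4) with $\varepsilon=\frac12\min\{\eta,g(1)\}$. Patches that miss node $1$ or node $2$ have $\Theta^F_{12}=0$, so the bound holds for unconditioned patches too. ∎

**Proof of Proposition 1:** Let $u=M^{-1/2}(1,\dots,1)^\top$ and $p_F=|F|/M$.

(a) For $\Sigma=(1+\rho)(I-\beta uu^\top)$ with $0\le\beta\le1-1/\kappa$,
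$$(1+\rho)\,u^\top\Theta^Fu=\frac{p_F}{1-\beta p_F}.$$
Suppose the worst-case error is $\varepsilon/(1+\rho)$. Taking $\beta=0$ gives $\sum w_Fp_F\le1+\varepsilon$. Taking $\beta=1-1/\kappa$ and using $w_F\ge0$ gives
$$\frac1{1-\beta}-\varepsilon\le\frac{1+\varepsilon}{1-\beta m/M}.$$
Hence $\varepsilon\ge c(1-m/M)$.

(b) If $\kappa<2$, then $z_0>3$, so $\mathcal E$ contains the closed unit disk. Lemma 1 then gives uniform geometric decay of $\|D_k\|$.

If $\kappa\ge2$, take $\Sigma=(1-\rho)(I+(\kappa-1)uu^\top)$. As $M\to\infty$,
$$u^\top G(p)u\to\frac{p}{(1-\rho)(1+(\kappa-1)p)}.$$
By Lemma 1 and Vitali's theorem, $|u^\top D_ku|\to(\kappa-1)^{k-1}/(1-\rho)$. So the terms $D_k$ do not tend to zero uniformly.

(c) Truncating (5) at degree $m-1$ gives a polynomial in $\Sigma$ within $Ct^m$ of $\Theta$. Every monomial in its entries involves at most $m$ nodes, so it is an ensemble of the required form.

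For the lower bound, join nodes $1$ and $2$ by a path with $m$ edges. Give these edges covariances $-\rho\epsilon_i/2$, where the $\epsilon_i$ are independent uniform signs. Set all variances to one and all other covariances to zero. Then $\Sigma\in\mathcal S_M$, and the cofactor formula gives
$$\Theta_{12}=\theta_m\prod_{i=1}^m\epsilon_i,\qquad \theta_m=\frac{2}{\rho\,U_{m+1}(1/\rho)}\ge ct^m,$$
where $U_{m+1}$ is the Chebyshev polynomial of the second kind.

A patch with at most $m$ nodes misses a node of the path. Hence $h_F(\Sigma_F)$ is independent of at least one sign, and so is uncorrelated with $\prod_i\epsilon_i$. For any such ensemble $\widehat\Theta$,
$$\mathbb E\Big[(\Theta_{12}-\widehat\Theta_{12})\prod_i\epsilon_i\Big]=\theta_m .$$
Some choice of signs therefore has error at least $\theta_m$. ∎
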